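# Representability of a countable hypothesis set in an NIP structure is complete analytic

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to show that enumerative induction over a hypothesis set is reliable is to represent the set inside a definable family of an NIP structure. This paper asks which hypothesis sets can be treated in this way. I show that, for countable hypothesis sets on a countable domain, the property is complete analytic. It therefore has no Borel characterization, and for computable hypothesis sets it is $\Sigma^1_1$-complete. This holds even among sets of VC dimension at most two, and also when the representing structure must be stable or must be an NIP expansion of the real field. As a consequence, some computable hypothesis set is represented in a stable structure, but in no NIP structure whose theory is hyperarithmetic.

---

According to Harman and Kulkarni (2012), statistical learning theory supplies a condition under which enumerative induction can be trusted: the hypothesis set should have finite Vapnik-Chervonenkis (VC) dimension. Zhao (2018) objects that we have no general means of recognizing this condition, and proves that recognizing it for formulas of arithmetic is at least as hard as computing $\emptyset^{(2)}$.

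Zhao also describes a method that often succeeds in spite of this. If a hypothesis set can be written down in a structure that has the NIP property, then its VC dimension is finite (Laskowski, 1992). This is how Macintyre and Sontag (1993) handled sigmoidal neural networks, and the method remains in use (Kratsios et al., 2026). A hypothesis set that comes to us in a wild language, such as that of arithmetic, may well have another description in a tame one. So it is natural to ask how far the method reaches. Which learnable hypothesis sets can be written down in *some* NIP structure?

One might expect the answer to be the finiteness of a further dimension, a bound on a growth rate, or a list of forbidden patterns. I show that no such answer is correct. Even when we are told that the VC dimension is at most two, the question is as hard as asking whether an arbitrary tree on the natural numbers has an infinite branch.

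The closest results on VC dimension stay within the arithmetical hierarchy. Besides Zhao's theorem, they include those of Schaefer (1999), Calvert (2015) and Sterkenburg (2022). Infinite trees do occur in learning theory, notably in Bousquet et al. (2021), but there they are infinite configurations inside the hypothesis set. The property studied here depends only on finite configurations. In model theory, the closest notion is the trace definability of Walsberg (2025), who shows that the associated equivalence relation between structures is not Borel. Trace definability requires every definable relation of a structure to be represented, so a structure is trace definable in an NIP structure just in case it is itself NIP. That is a Borel condition. Here only one relation has to be represented, and the complexity comes from our freedom to choose everything else.

Section 1 defines representation and collects its elementary properties. Section 2 states the results and describes the construction. Section 3 considers what they mean for the problem of induction. The proofs are in Appendix A.

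## 1 Hypothesis sets and NIP structures

A hypothesis set $\mathcal H$ on a domain $\chi$ is a set of functions $h:\chi\to\{0,1\}$. It *shatters* a finite $D\subseteq\chi$ if every function $D\to\{0,1\}$ is the restriction of one of its members. Its *VC dimension* is the supremum of the sizes of the sets it shatters. When this is finite, observed error rates on independent, identically distributed data converge to the true error rates uniformly over $\mathcal H$ (Vapnik and Chervonenkis, 1971).

All domains and hypothesis sets to be represented in this paper are countable. I code them by relations $E\subseteq\mathbb N\times\mathbb N$, putting

$$\mathcal H_E=\{h_j:j\in\mathbb N\},\qquad h_j(i)=1\iff(i,j)\in E.$$

We can equally regard $E$ as a bipartite graph with points on one side and hypotheses on the other.

Let $M$ be a first-order structure and $\varphi(x;y)$ a formula, where $x$ and $y$ are finite tuples of variables. The VC dimension of $\varphi$ is that of the family of sets $\{a:M\models\varphi(a;c)\}$ as $c$ varies. The structure is *NIP* if every formula has finite VC dimension. It is *stable* if no formula admits arbitrarily long sequences $(a_i,c_i)$ with $M\models\varphi(a_i;c_j)$ exactly when $i<j$. Stable structures are NIP. For background, see Simon (2015) and Tent and Ziegler (2012).

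Say that $M$ *represents* $\mathcal H$ if there are a formula $\varphi(x;y)$ and tuples $a_p$ and $c_h$ in $M$ such that

$$h(p)=1\iff M\models\varphi(a_p;c_h)\qquad\text{for all }p\in\chi,\ h\in\mathcal H.$$

Call $\mathcal H$ *NIP-representable* if some NIP structure represents it, and *stably representable* if some stable structure does. Either property implies finite VC dimension.

This definition is deliberately generous. The language is arbitrary, the assignments $p\mapsto a_p$ and $h\mapsto c_h$ need not be definable or computable, and $M$ may contain any number of further points and hypotheses. Parameters in $\varphi$ would add nothing, since they can be absorbed into $y$.

Three observations will be useful. First, NIP-representability depends only on the finite submatrices of $E$. If $\varphi$ realizes each of them in $M$, then by compactness it represents $\mathcal H_E$ in an elementary extension of $M$.

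Second, we may always take $M$ to be a countable bipartite graph and $\varphi$ to be its edge relation. The graph defined by $\varphi$ is interpretable in $M$, so it inherits NIP or stability, and we can pass to a countable elementary substructure containing all the $a_p$ and $c_h$.

Third, nothing is lost by working over the real numbers. By Hieronymi et al. (2017, Theorem B), for every consistent countable NIP theory there is an NIP expansion of the real field that interprets a model of it. Apply this to the elementary diagram of a countable NIP graph representing $\mathcal H$, and choose real tuples that stand for the $a_p$ and $c_h$. It follows that $\mathcal H$ is NIP-representable just in case some NIP expansion of the real field represents it.

## 2 NIP-representability is not Borel

A set of relations $E$ is *Borel* if it can be obtained from the conditions $(i,j)\in E$ by repeatedly taking negations and countable conjunctions. Every condition that quantifies only over numbers and finite configurations is Borel, however many quantifiers it uses and whatever fixed oracle it consults. Finite VC dimension is an example.

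A set is *analytic* if it can be defined from a Borel condition by an existential quantifier over sets of numbers. It is *complete analytic* if, moreover, every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Complete analytic sets are not Borel. For sets of numbers, the effective counterparts of "Borel" and "analytic" are *hyperarithmetic* and $\Sigma^1_1$. A $\Sigma^1_1$-complete set computes $\emptyset^{(\alpha)}$ for every computable ordinal $\alpha$ (see Kechris, 1995; Sacks, 1990).

**Theorem 1.** *The set $\{E:\mathcal H_E\text{ is NIP-representable}\}$ is complete analytic, and the set of indices of its computable members is $\Sigma^1_1$-complete. The same holds for stable representability and for representability in an NIP expansion of the real field. All of these statements remain true if we also require $\mathcal H_E$ to have VC dimension at most two.*

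The theorem follows from a single construction. By a *tree* I mean a set of finite sequences of natural numbers that is closed under initial segments.

**Theorem 2.** *Fix $g\ge4$. From any tree $S$ one can uniformly compute a relation $E_S$ with the following properties.*

1. *The bipartite graph $E_S$ has finite components and no cycle of length at most $g$. In particular, $\mathcal H_{E_S}$ has VC dimension at most two.*
2. *If $S$ has no infinite branch, then no NIP structure represents $\mathcal H_{E_S}$.*
3. *If $S$ has an infinite branch, then some stable structure represents $\mathcal H_{E_S}$.*

These hypothesis sets are very easy to learn, since two distinct positive examples identify a hypothesis. Yet no Borel condition even separates the stably representable ones from those that are not NIP-representable.

Here is the idea of the proof. Suppose we are given an NIP structure and a formula $\varphi$, and we want a finite pattern that $\varphi$ cannot realize. A single hypothesis cannot alternate too often on an indiscernible sequence of points. This gives a pattern that is impossible *provided* that a certain set of its points is indiscernible. We can remove such a proviso by gluing many copies of the pattern along that set. We can also postpone it, replacing it by finitely many provisos about sets whose points are twice as far apart. The tree $S$ determines how long we must postpone. If it has no infinite branch, the process ends, and $E_S$ contains the resulting pattern.

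If $S$ has an infinite branch, then every pattern in $E_S$ can be assembled so that large graphs are only ever glued along widely separated sets. Within any fixed radius, only finitely many kinds of gluing are then visible. Performing each of them in all possible ways produces a graph that is stable at every radius, and therefore stable.

The first consequence is that a representation may exist and still be out of reach.

**Corollary 1.** *There is a computable $E$ such that $\mathcal H_E$ has VC dimension at most two and is stably representable, but is not represented by any NIP structure in a computable language whose theory is hyperarithmetic.*

In particular, no decidable NIP theory and no computable NIP structure will serve for this hypothesis set.

The second consequence concerns how long a failure can stay hidden. List the partitioned formulas of the language of bipartite graphs as $\theta_0,\theta_1,\dots$. Someone who claims that $\mathcal H_E$ is NIP-representable can be asked for a bound on the VC dimension of $\theta_0$, then of $\theta_1$, and so on. Let $U_E$ be the tree of answers that are still consistent. That is, $(d_0,\dots,d_{k-1})\in U_E$ if some bipartite graph represents $\mathcal H_E$ by its edge relation and gives $\theta_i$ VC dimension at most $d_i$ for each $i<k$. By compactness, $U_E$ has an infinite branch just in case $\mathcal H_E$ is NIP-representable. Otherwise $U_E$ has a countable ordinal rank, which measures how long the claim can be defended.

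**Corollary 2.** *For every countable ordinal $\alpha$, there is an $E$ such that $\mathcal H_E$ has VC dimension at most two, is not NIP-representable, and $U_E$ has rank greater than $\alpha$.*

## 3 Conclusion

Zhao's argument is that a condition for reliable induction raises a new question about when the condition holds. One could try to answer that question by moving to a language in which every definable hypothesis set is learnable. The results above show the cost of that answer. For computable $E$, having finite VC dimension is a $\Sigma^0_2$ property, whereas having a description in such a language is $\Sigma^1_1$-complete. In general, it is far harder to tell whether this kind of justification is available than whether the thing to be justified is true.

None of this counts against particular uses of the method. For a fixed structure in a countable language, representability in its elementary extensions is Borel: it says that some formula realizes every finite submatrix of $E$. The difficulty comes from quantifying over all NIP structures. It follows that no countable collection of NIP theories in countable languages covers all the NIP-representable sets. This gives a precise reason to expect the piecemeal practice that Zhao recommends at the end of the paper.

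The construction does not determine the complexity of representability in o-minimal structures, which are the ones most often used in applications. I leave that question open.

## Appendix A

Section A.1 defines $E_S$ and proves part 1 of Theorem 2. Section A.2 proves part 2, Sections A.3 and A.4 prove part 3, and Section A.5 derives the other results.

Several ingredients are classical. The gluing operations descend from the constructions of Descartes (1954) and Nešetřil and Rödl (1979). Lemmas 3 and 5 are finite forms of the fact that NIP formulas alternate boundedly on indiscernible sequences (Simon, 2015). The graph $W(Z)$ is a labelled variant of the free pseudoplane, and Lemma 9 is a standard kind of application of Gaifman's (1982) locality theorem.

### A.1 The construction

From now on, a *graph* is a simple bipartite graph whose two sorts of vertices are called *points* and *hypotheses*, and each of whose edges is *positive* or *negative*. Both sorts are nonempty. Distances and cycles ignore signs. An *embedding* is an isomorphism onto an induced subgraph that preserves sorts and signs. I write $|X|$ for the number of vertices of a finite graph $X$, and take these vertices to be an initial segment of $\mathbb N$.

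A set of points is *$d$-separated* if its distinct members are at distance at least $d$, possibly infinite. Every set of points is 2-separated. A *star* consists of one hypothesis joined to $2n$ points, for some $n\ge1$, by $n$ positive and $n$ negative edges.

Let $T$ be a set of points of a finite graph $X$. A *gluing of $X$ along $T$* is a finite graph $X'$ together with a nonempty family of embeddings $X\to X'$, called *copies*, such that:

- the copies cover all vertices and edges of $X'$;
- a vertex lying in two copies is, in each of them, the image of a point of $T$.

Different copies share no hypotheses, and hence no edges. We have

$$\text{if $T$ is $d$-separated, a cycle not contained in one copy has length at least }2d.\tag{1}$$

Indeed, such a cycle divides into at least two arcs, each of which lies in one copy and joins two distinct points of that copy of $T$. The same argument applies to infinite graphs and infinitely many copies.

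A gluing is *labelled* if, for some $R\ge1$, each copy carries an injection of $T$ into $\{1,\dots,R\}$. It is *at stage $j$* if every vertex shared by two copies has the same label in both, and that label exceeds $j$. Write $P_i$ for the set of points with label $i$. At stage $R$ the copies are disjoint.

Suppose $X_j$ is at stage $j\ge1$ and $X_{j-1}$ is a gluing of $X_j$ along $P_j$. Composing copies and inheriting labels makes $X_{j-1}$ a labelled gluing of $X$ along $T$ at stage $j-1$. A *refinement* of a gluing $X'$ of $X$ along $T$ is a sequence

$$X_R,\ X_{R-1},\ \dots,\ X_0=X'$$

obtained in this way from a labelled gluing $X_R$ at stage $R$, such that the composite copies of $X$ in $X_0$ are the given ones. Its *steps* are the gluings $X_{j-1}$ of $X_j$ along $P_j$.

**Lemma 1.** *If $T$ is $d$-separated in $X$, then $P_j$ is $2d$-separated in any labelled gluing of $X$ along $T$ at stage $j$.*

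*Proof.* Distinct $u,v\in P_j$ lie in one copy each, and these copies differ. A path from $u$ to $v$ must leave the copy of $u$ at a shared point. That point has label greater than $j$, so it is not $u$. The path therefore begins with at least $d$ edges from the copy of $u$. Likewise, it ends with at least $d$ edges from the copy of $v$. The two copies share no edges. □

Fix $g\ge4$ and a tree $S$. A finite sequence $\sigma$ is *live* if its length $|\sigma|$ is at most $g$, or if some $\tau\in S$ of the same length satisfies $\tau(i)\le\sigma(i)$ for all $i<|\sigma|$. The live sequences form a tree. By König's lemma, it has an infinite branch just in case $S$ does.

Define inductively when a gluing $X'$ of $X$ along $T$ is *$\sigma$-admissible*. Let $\sigma'$ be $\sigma$ with the number $|X|$ appended. There are two rules.

- **(a)** If $\sigma'$ is not live, the gluing is $\sigma$-admissible.
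- **(b)** If the gluing has a refinement all of whose steps are $\sigma'$-admissible, it is $\sigma$-admissible.

Admissibility means having a finite derivation by these rules. Let $\mathcal G_S$ consist of the $\emptyset$-admissible gluings of a star along the set of all its points.

To define $E_S$, effectively list all would-be derivations of membership in $\mathcal G_S$, without checking their uses of (a). Give each one its own finite blocks of row and column numbers, corresponding to the points and hypotheses of the graph in its conclusion. If its uses of (a) are correct, put the positive edges of that graph into $E_S$. Put nothing else into $E_S$. Checking a use of (a) takes finitely many queries to $S$, so $E_S$ is uniformly computable from $S$. Its components are finite.

**Lemma 2.** *No graph in $\mathcal G_S$ has a cycle of length at most $g$.*

*Proof.* We show the following by induction on derivations. If $X$ has no such cycle and $T$ is $2^{|\sigma|+1}$-separated, then no $\sigma$-admissible gluing of $X$ along $T$ has such a cycle.

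In case (a), $|\sigma|\ge g$, and the claim follows from (1). In case (b), $X_R$ is a disjoint union of copies of $X$. By Lemma 1, each $P_j$ is $2^{|\sigma|+2}$-separated in $X_j$, so the induction hypothesis applies to the steps one after another.

Now take $X$ to be a star and $\sigma=\emptyset$. □

Since $E_S$ has no 4-cycles, two distinct hypotheses have at most one positive point in common. A shattered triple would give two distinct hypotheses with two positive points in common. This proves part 1 of Theorem 2.

### A.2 When $S$ has no infinite branch

Fix an NIP structure $M$ and a formula $\varphi(x;y)$. Write $\theta^1$ for $\theta$ and $\theta^0$ for $\neg\theta$. A *realization* of a graph is a map $e$ from its vertices to tuples of $M$ such that $\varphi(e(p);e(h))$ holds on positive edges and fails on negative edges. It need not be injective, and it is unconstrained on nonadjacent pairs.

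We consider finite graphs with finitely many disjoint, nonempty, linearly ordered sets of points, called *parts*. A *test* is a formula $\delta(x_1,\dots,x_r)$, with each $x_i$ of the same length as $x$, together with an assignment of each $x_i$ to a part. A *selection* for the test chooses for each $x_i$ a point of its part, so that variables assigned to the same part receive strictly increasing points. The test *varies* under a realization $e$ if $\delta$ is true of the $e$-image of one selection and false of the $e$-image of another.

A graph with parts is a *trap* if there is a finite set $\Delta$ of tests such that, under every realization, some test in $\Delta$ varies. If there are no parts, no test can vary. So a trap with no parts has no realization.

When a graph is assembled from copies of $X$ and $L$ is a part of $X$, write $L^*$ for the union of the copies of $L$.

**Lemma 3.** *Some star is a trap whose only part is the set of all its points.*

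*Proof.* Let $n$ exceed the VC dimension of $\varphi$. Order the points as $p_1<q_1<\dots<p_n<q_n$, with positive edges at the $p_i$ and negative edges at the $q_i$. For each $\eta\in\{0,1\}^n$, use the test

$$\exists y\ \bigwedge_{i=1}^n\varphi(x_i;y)^{\eta_i}.$$

Under any realization $e$, this is true of the selection that takes $p_i$ when $\eta_i=1$ and $q_i$ otherwise. If no test varied, all of them would be true of $e(p_1),\dots,e(p_n)$. These tuples would then be distinct and shattered, contrary to the choice of $n$. □

**Lemma 4.** *Let $X$ be a trap with parts $L_1,\dots,L_m,T$. For some $R$, there is a labelled gluing of $X$ along $T$ at stage $R$ that is a trap with parts $L_1^*,\dots,L_m^*,P_1,\dots,P_R$, suitably ordered.*

*Proof.* Let $\Delta$ witness that $X$ is a trap, and discard any tests that have no selections. Let $r_\delta$ be the number of the $x_i$ that $\delta$ assigns to $T$. By the finite Ramsey theorem, choose $R\ge|T|$ with the following property. Given, for each $\delta\in\Delta$, a two-coloring of the $r_\delta$-element subsets of $\{1,\dots,R\}$, some set of size $|T|$ is homogeneous for all these colorings.

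For each $J\subseteq\{1,\dots,R\}$ of size $|T|$, take a disjoint copy $X^J$ of $X$, and label its copy of $T$ increasingly by $J$. Order each $L_i^*$ by concatenating its copies. Order each $P_j$, which is nonempty, arbitrarily.

For $\delta\in\Delta$ and $K=\{j_1<\dots<j_{r_\delta}\}$, define a test $\delta_K$ with the same formula. The variables formerly assigned to $L_i$ go to $L_i^*$, and the $s$-th variable formerly assigned to $T$ goes to $P_{j_s}$. Each $\delta_K$ has a selection.

Suppose that no $\delta_K$ varies under some realization. Color $K$ by the truth value of $\delta_K$, and take a homogeneous $J$. Every selection for $\delta$ in $X^J$ is a selection for $\delta_K$ for some $K\subseteq J$. Hence no test in $\Delta$ varies under the induced realization of $X^J$, a contradiction. □

**Lemma 5.** *Let $X$ be a trap with parts $L_1,\dots,L_m,T$, where $T$ is 4-separated. Take $N$ disjoint copies of $X$ and identify all points in all copies of $T$ to a single point $*$. For sufficiently large $N$, the result is a trap with parts $L_1^*,\dots,L_m^*$.*

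*Proof.* No hypothesis is adjacent to two points of $T$, so the result is a simple graph. Number the copies, and order each $L_i^*$ by concatenating in that order.

Let $\Delta$ witness that $X$ is a trap. For $\delta\in\Delta$, obtain $\widehat\delta(u;x)$ by substituting one fresh tuple $x$ for all the $x_i$ assigned to $T$. Here $u$ lists the remaining variables. If $u$ is empty, $\delta$ cannot vary under a realization that is constant on $T$, so we may ignore it. Since $M$ is NIP, some $d$ exceeds the VC dimensions of all the remaining $\widehat\delta(u;x)$.

Let $N>d|\Delta|$. For each such $\delta$ and each $\eta\in\{0,1\}^d$, use the test

$$\delta_\eta(u_1,\dots,u_d)=\exists x\ \bigwedge_{s=1}^d\widehat\delta(u_s;x)^{\eta_s},$$

with each $u_s$ assigned to parts as $u$ was.

Let $e$ be a realization of the new graph. It induces a realization of each of the $N$ copies, and under each of these some test in $\Delta$ varies. So one test $\delta$ varies in $d$ different copies. Given $\eta$, choose in the $s$-th of those copies a selection that gives $\delta$ the truth value $\eta_s$. Omit the entries in $T$ and concatenate. The result is a selection for $\delta_\eta$, and $\delta_\eta$ is true of its image, with witness $e(*)$.

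For this $\delta$, all the tests $\delta_\eta$ have the same selections. If none of them varied, one selection would satisfy them all. Then $\widehat\delta$ would shatter $d$ tuples, contrary to the choice of $d$. □

**Lemma 6.** *Suppose $S$ has no infinite branch. Let $X$ be a trap with parts $L_1,\dots,L_m,T$, and let $\sigma$ be any finite sequence. Then some $\sigma$-admissible gluing of $X$ along $T$ is a trap with parts $L_1^*,\dots,L_m^*$, suitably ordered.*

*Proof.* The tree of live sequences has no infinite branch. We can therefore give every finite sequence an ordinal rank, so that each live sequence has greater rank than all its one-term extensions. Let $\sigma'$ be $\sigma$ with $|X|$ appended. We use induction on the rank of $\sigma'$.

Take $X_R$ from Lemma 4. For $j=R,\dots,0$, we construct a labelled gluing $X_j$ of $X$ along $T$ at stage $j$ that is a trap with parts $L_1^*,\dots,L_m^*,P_1,\dots,P_j$. Suppose we have $X_j$, where $j\ge1$.

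If $\sigma'$ is not live, apply Lemma 5 to $X_j$ and $P_j$. This is allowed because $P_j$ is 4-separated, by Lemma 1. Each copy of $X$ has at most one point labelled $j$, and its hypotheses have no edges outside that copy. So each copy of $X$ remains embedded, and the result $X_{j-1}$ is at stage $j-1$.

If $\sigma'$ is live, apply the induction hypothesis to $X_j$, $P_j$ and $\sigma'$. This gives a $\sigma'$-admissible gluing $X_{j-1}$ of $X_j$ along $P_j$ that is a trap with the required parts.

The final gluing $X_0$ is $\sigma$-admissible, by (a) in the first case and by (b) in the second. □

Apply Lemma 6 to the star of Lemma 3, with $m=0$ and $\sigma=\emptyset$. We obtain a graph in $\mathcal G_S$ that is a trap with no parts, and so has no realization. A representation of $\mathcal H_{E_S}$ by $\varphi$ would realize this graph, because its positive edges belong to $E_S$ and its negative edges do not. Since $M$ and $\varphi$ were arbitrary, this proves part 2 of Theorem 2.

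### A.3 Some stable graphs

We regard graphs as structures with a predicate for points and a relation for each sign. I use the following standard facts (Tent and Ziegler, 2012).

- Stability is preserved by interpretations with parameters and by finite disjoint unions.
- A countable theory is stable just in case it has at most $2^{\aleph_0}$ types over every model of size $2^{\aleph_0}$. One may count either 1-types or types of finite tuples.
- In a stable theory, every infinite indiscernible sequence is an indiscernible set. An unstable theory has an indiscernible sequence $(c_i)_{i\in\mathbb Z}$ of finite tuples with $\operatorname{tp}(c_1,c_2)\ne\operatorname{tp}(c_2,c_1)$.

Let $Y$ be a countable graph and $T$ a finite set of its points. Define $F(Y,T)$ as follows. Start with a countably infinite set $I$ of new points. For each injection $\iota:T\to I$, attach countably infinitely many fresh copies of $Y$, identifying each $t\in T$ with $\iota(t)$.

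This graph is interpretable, with parameters, in the disjoint union of $Y$ and an infinite set with no structure. So it is stable if $Y$ is. If $X$ is a finite induced subgraph of $Y$ containing $T$, then every gluing of $X$ along $T$ embeds in $F(Y,T)$, with different copies of $X$ going to their places in different copies of $Y$.

Now let $Z$ be a countable graph. A *$Z$-tiling* of a countable graph $G$ is a countable family of embeddings $f_s:Z\to G$, called *tiles*, such that:

- every edge of $G$ lies in exactly one tile;
- whenever $v\in G$ and $z\in Z$ have the same sort, $f_s(z)=v$ for infinitely many $s$.

The *nerve* of the tiling has the vertices of $G$ and the tiles as its nodes. It has a link labelled $z$ between $s$ and $v$ whenever $f_s(z)=v$.

Up to isomorphism there is exactly one $Z$-tiled graph whose nerve is connected and acyclic. Call it $W(Z)$. To construct it, grow the nerve outward from a vertex, giving each tile one link of each label, and each vertex infinitely many links of each label of its sort. The same construction gives uniqueness, and shows that automorphisms act transitively on each sort of vertices.

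Every cycle of $W(Z)$ lies in a tile. We identify $Z$ with one of the tiles. Deleting this tile from the nerve leaves components that contain one vertex of $Z$ each. This defines a retraction $W(Z)\to Z$, under which the two ends of any edge outside $Z$ have the same image.

**Lemma 7.** *If $Z$ is stable, so is $W(Z)$.*

*Proof.* Consider the many-sorted structure consisting of the graph $Z$, the points of $W(Z)$, its hypotheses, its tiles, and the relation $f_s(z)=v$. It defines $W(Z)$, so it suffices to show that its theory is stable. Let $\lambda=2^{\aleph_0}$, let $A$ be a model of size $\lambda$, and let $B$ be a $\lambda^+$-saturated elementary extension. Write $Z^A$ and $Z^B$ for their sorts of labels.

The nerve of $B$ is a forest. Each tile has exactly one link with each label in $Z^B$. By saturation, each vertex has more than $\lambda$ links with each label of its sort. Since the original nerve has infinite diameter, saturation also gives more than $\lambda$ components.

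Call an induced subforest *convex* if it contains the path between any two of its nodes that lie in the same component. Consider pairs $(\alpha,\beta)$ of maps of size at most $\lambda$ such that:

- $\alpha$ is a partial elementary map of the graph $Z^B$;
- $\beta$ is a sort-preserving isomorphism between convex subforests;
- $\beta$ takes each link labelled $z$ to a link labelled $\alpha(z)$.

These pairs are partial isomorphisms, and they form a back-and-forth system. We can add a label to the domain of $\alpha$ by saturation. A node whose component misses the domain of $\beta$ can be sent to a node of the same sort whose component misses the range.

Any other node can be reached by adding neighbors one at a time. So let $w\notin\operatorname{dom}\beta$ be linked to $u\in\operatorname{dom}\beta$ with label $z$, and assume $z\in\operatorname{dom}\alpha$. If $u$ is a vertex, send $w$ to an unused neighbor of $\beta(u)$ with label $\alpha(z)$. If $u$ is a tile, send $w$ to the unique such neighbor. That neighbor is unused, since otherwise its preimage would be $w$. In both cases convexity is preserved, and no further links appear on either side. The backward direction is symmetric.

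Thus all these pairs are elementary maps of $B$. By elementarity, the nodes of $A$ form a convex subforest with labels in $Z^A$. It follows that 1-types over $A$ are determined as follows.

- For a label, by its type over $Z^A$ in the graph $Z^B$.
- For a node whose component misses $A$, by its sort.
- For any other node, by the nearest node of $A$, together with the type over $Z^A$, in the graph $Z^B$, of the finite sequence of labels on the connecting path.

Since $Z$ is stable, there are at most $\lambda$ possibilities. □

A *$\rho$-ball* is the subgraph induced on the vertices within distance $\rho$ of a vertex, with that vertex distinguished.

**Lemma 8.** *Suppose $G$ has a $Z$-tiling in which every cycle of length at most $2\rho+1$ lies in one tile. Then every $\rho$-ball of $G$ is isomorphic to a $\rho$-ball of $W(Z)$.*

*Proof.* Take the component of the nerve that contains the center of the ball. Its universal cover, with the inherited labels, is the nerve of $W(Z)$. The covering induces a map $\pi:W(Z)\to G$ that takes tiles isomorphically onto tiles. Since each edge lies in exactly one tile, $\pi$ maps the edges at any vertex $w$ bijectively onto the edges at $\pi(w)$. Hence walks lift uniquely once a starting vertex is chosen.

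A cycle inside a tile has only closed lifts. Any closed walk can be reduced to a trivial walk by deleting cycles and immediate reversals. So every closed walk of length at most $2\rho+1$ has only closed lifts.

Lifting of paths shows that $\pi$ maps the $\rho$-ball at $w$ onto the $\rho$-ball at $\pi(w)$. Two distinct vertices of the first ball with the same image would give a closed walk of length at most $2\rho$ with a lift that is not closed. Two nonadjacent vertices with adjacent images would give such a walk of length at most $2\rho+1$. So $\pi$ is an isomorphism between the balls. □

**Lemma 9.** *Suppose that, for each $\rho$, the graph $G$ has only finitely many $\rho$-balls up to isomorphism, and all of them are stable. Then $G$ is stable.*

*Proof.* I use the following consequence of Gaifman (1982). Two tuples in a relational structure have the same type if, for every $\rho$, their $\rho$-neighborhoods are elementarily equivalent with the tuples distinguished.

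Work in an elementary extension of $G$. Each of its $\rho$-balls is elementarily equivalent to one of the finitely many in $G$, since otherwise a single sentence would distinguish it from all of them. So all its balls are stable.

Let $(c_i)_{i\in\mathbb Z}$ be an indiscernible sequence of finite tuples. Call a coordinate *fixed* if its entries in all the $c_i$ lie in one component, and *moving* otherwise. If entries of $c_i$ and $c_j$ share a component and $i\ne j$, then by indiscernibility both coordinates are fixed. Consequently, the $\rho$-neighborhood of $(c_1,c_2)$ is the disjoint union of the $\rho$-neighborhoods of:

- the moving entries of $c_1$;
- the moving entries of $c_2$;
- the tuple $(c_1^K,c_2^K)$, for each component $K$ containing fixed entries, where $c_i^K$ lists the entries of $c_i$ in $K$.

The first two neighborhoods are elementarily equivalent, because $c_1$ and $c_2$ have the same type.

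For each $K$, choose an entry $a$ of $c_0^K$. The sequence $(c_i^K)_{i\ge1}$ is indiscernible over $a$. Its terms and their $\rho$-neighborhoods therefore lie in a single ball around $a$, and the sequence is indiscernible in that ball. The ball is stable, so $(c_1^K,c_2^K)$ and $(c_2^K,c_1^K)$ have the same type in it. Hence their $\rho$-neighborhoods are elementarily equivalent.

Disjoint unions preserve elementary equivalence. By Gaifman's theorem, $\operatorname{tp}(c_1,c_2)=\operatorname{tp}(c_2,c_1)$. So $G$ is stable. □

### A.4 When $S$ has an infinite branch

Choose a strictly increasing $b:\mathbb N\to\mathbb N$ that bounds an infinite branch of $S$ pointwise. Then

$$\text{if }\sigma(i)\ge b(i)\text{ for all }i<|\sigma|,\text{ then }\sigma\text{ is live.}\tag{2}$$

A *chain* is a sequence $C_0,\dots,C_m$ in which $C_0$ is a star and each $C_{i+1}$ is a gluing of $C_i$, with at least two copies, along a specified set $T_i$. The sizes $|C_i|$ strictly increase. Define

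$$Z_0=C_0,\qquad Y_i=W(Z_i),\qquad Z_{i+1}=F(Y_i,T_i).$$

Here we regard $C_i\subseteq Z_i\subseteq Y_i$ as induced subgraphs, using the embeddings of A.3. We choose these embeddings so that they depend only on the chain up to $C_i$. Call $Y_i$ the *hull* of $C_i$. By Lemma 7 and induction, every hull is stable.

The chain is *slow* if, for each $i<m$, there is a $k$ such that

$$|C_i|<b(k)\quad\text{and}\quad T_i\text{ is }2^{k+1}\text{-separated in }Y_i.$$

Note that separation is measured in the hull, where distances may be shorter than in $C_i$.

**Lemma 10.** *For each $\rho$, only finitely many $\rho$-balls occur, up to isomorphism, in the hulls of the last terms of slow chains.*

*Proof.* Choose $k_0$ with $2^{k_0+1}>\rho$. Given a slow chain, let $i$ be least such that $|C_i|\ge b(k_0)$, or let $i=m$ if there is no such index. If $i\le l<m$, then any $k$ witnessing slowness at $l$ exceeds $k_0$. So $T_l$ is $(\rho+1)$-separated in $Y_l$.

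I claim that, for $i\le l\le m$, the graph $Y_l$ has a $Z_i$-tiling in which every cycle of length at most $2\rho+1$ lies in a tile. This is clear for $l=i$. The graph $Y_{l+1}$ is a union of edge-disjoint copies of $Y_l$ that cover its vertices, so their tilings together tile it. A cycle of $Y_{l+1}$ lies in one copy of $Z_{l+1}$. If its length is at most $2\rho+1$, then by (1) it lies in one copy of $Y_l$, and hence in one tile. This proves the claim.

By Lemma 8, every $\rho$-ball of $Y_m$ occurs in $Y_i$. The graph $Y_i$ has at most two $\rho$-balls up to isomorphism, one for each sort. It remains to see that there are only finitely many possibilities for $Y_i$.

If $i=0$, then, whichever star we started from, $Y_i$ is the connected acyclic graph with countably infinitely many edges of each sign at every vertex. If $i>0$, then $Y_i$ is determined by $T_{i-1}$ and the chain up to $C_{i-1}$. The terms of that chain have strictly increasing sizes below $b(k_0)$, which leaves finitely many possibilities. □

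**Lemma 11.** *Every graph in $\mathcal G_S$ is isomorphic to the last term of a slow chain.*

*Proof.* Call a real-valued function on a term of a chain *good* if it extends to a function on the hull that changes by at most 1 along each edge. If $f$ is good, then the distance between $u$ and $v$ in the hull is at least $|f(u)-f(v)|$. We need the following observation.

> $(\dagger)$ If $f:C_{i+1}\to\mathbb R$ is good on each copy of $C_i$ and vanishes on each copy of $T_i$, then $f$ is good.

To see this, extend $f$ over each copy of $Y_i$ that holds one of these copies of $C_i$. Extend it by zero over the rest of $Z_{i+1}$. These extensions agree on the shared set $I$, where they vanish. Then compose with the retraction $Y_{i+1}\to Z_{i+1}$.

We now prove the following claim by induction on derivations of admissibility.

> Suppose a slow chain ends at $X$, and a set $T$ of points of $X$ is $2^{k+1}$-separated in its hull $Y$. Suppose $|\sigma|=k$ and $\sigma(i)\ge b(i)$ for all $i<k$. If $X'$ is a $\sigma$-admissible gluing of $X$ along $T$, then the chain extends to a slow chain ending at $X'$. Moreover, each new gluing is along a set of copies of points of $T$, and composing the new gluings gives the specified copies of $X$ in $X'$.

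Throughout, a gluing with only one copy is an isomorphism, so we identify its two graphs instead of appending a term.

If $|X|<b(k)$, append $X'$. Otherwise, let $\sigma'$ be $\sigma$ with $|X|$ appended. By (2), $\sigma'$ is live. So the derivation ends with rule (b), and supplies a refinement $X_R,\dots,X_0$ with $\sigma'$-admissible steps.

Append $X_R$ as a gluing of $X$ along the empty set. This preserves slowness, because $b$ is unbounded. We will apply the induction hypothesis to the steps of the refinement in order. Suppose this has brought the chain to $X_j$, where $j\ge1$. To continue, we must check that $P_j$ is $2^{k+2}$-separated in the hull of $X_j$.

Put $d=2^{k+1}$. For $t\in T$, define a function on $X$ by

$$f_t(w)=\max\{0,\ d-\operatorname{dist}_Y(t,w)\}.$$

It is good, takes the value $d$ at $t$, and vanishes on $T\setminus\{t\}$.

Let $u,v\in P_j$ be distinct. They lie in different copies of $X$, where they are the images of some $t,t'\in T$. Define $f$ on $X_j$ to be $f_t$ on the copy of $u$, to be $-f_{t'}$ on the copy of $v$, and to be zero on all other copies. Each of these functions vanishes at the points with label greater than $j$. Those include all shared points, so $f$ is well defined.

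Since reaching $X$, the chain has only used gluings along the empty set or along copies of points of $P_l$ with $l>j$. Every image of such a point in $X_j$ has label greater than $j$, so $f$ vanishes there. Also, $f$ is good on every copy of $X$. Applying $(\dagger)$ successively along the chain shows that $f$ is good on every copy of each later term, and finally on $X_j$ itself. Since $f(u)-f(v)=2d$, the required separation follows.

The induction hypothesis, applied to $X_j$, $P_j$ and $\sigma'$, now extends the chain to $X_{j-1}$. The new gluings are along copies of points of $P_j$, which are copies of points of $T$. On reaching $X_0=X'$ we have proved the claim.

For the lemma, take a chain consisting of a single star, let $T$ be the set of all its points, and let $k=0$. □

For each correct derivation used in defining $E_S$, choose a slow chain ending at its graph, and take the hull of that graph. Let $G$ be the disjoint union of these hulls, together with countably infinitely many isolated vertices of each sort.

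By Lemma 10, $G$ has finitely many $\rho$-balls up to isomorphism for each $\rho$. Each ball is a single vertex or is definable in a hull, so it is stable. By Lemma 9, $G$ is stable. Each of the chosen graphs is an induced subgraph of its hull, and the isolated vertices accommodate the blocks of the incorrect derivations. So the positive edge relation of $G$ represents $\mathcal H_{E_S}$. This proves part 3 and completes the proof of Theorem 2. □

### A.5 The remaining proofs

The set of trees with an infinite branch is complete analytic, and for each countable $\alpha$ the well-founded trees of rank at most $\alpha$ form a Borel set (Kechris, 1995). There is also a uniformly computable sequence of trees $S_n$ such that

$$Q=\{n:S_n\text{ has an infinite branch}\}$$

is $\Sigma^1_1$-complete, and hence not $\Pi^1_1$. Finally, by a theorem of Kleene, prefixing "there is a hyperarithmetic set $\Theta$" to a $\Pi^1_1$ condition gives a $\Pi^1_1$ condition. For these last two facts, see Sacks (1990).

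*Proof of Theorem 1.* By Section 1, $\mathcal H_E$ is NIP-representable just in case there are a countable bipartite graph, its satisfaction relation, and maps representing $E$ in it, such that every formula has a finite bound on its VC dimension. The condition on these objects is arithmetical. So NIP-representability is $\Sigma^1_1$, and likewise stable representability. Being the index of a total computable relation and having VC dimension at most two are arithmetical conditions, so adding them preserves this upper bound.

By Theorem 2, the continuous map $S\mapsto E_S$ reduces the set of trees with an infinite branch to both representability properties, and its values have VC dimension at most two. An index for $E_{S_n}$ can be computed from $n$, which reduces $Q$ to the corresponding index sets. By Section 1, representability in an NIP expansion of the real field is the same as NIP-representability. □

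*Proof of Corollary 1.* Let $Q'$ be the set of $n$ for which there is a hyperarithmetic, complete, consistent NIP theory $\Theta$ of bipartite graphs asserting that each finite submatrix of $E_{S_n}$ is realized, not necessarily by distinct vertices. Apart from being hyperarithmetic, the conditions on $\Theta$ are arithmetical. So $Q'$ is $\Pi^1_1$ by Kleene's theorem.

By compactness and part 2 of Theorem 2, $Q'\subseteq Q$. Since $Q$ is not $\Pi^1_1$, there is some $n\in Q\setminus Q'$. Put $E=E_{S_n}$. Then $\mathcal H_E$ has VC dimension at most two and is stably representable.

Suppose an NIP structure with hyperarithmetic theory represented it by a formula $\varphi$, which we may take to have no parameters. The theory of the graph defined by $\varphi$ is computable from the theory of that structure. It would therefore witness $n\in Q'$, a contradiction. □

*Proof of Corollary 2.* Fix a finite sequence of bounds. By compactness, if it does not belong to $U_E$, then some finite submatrix of $E$ already excludes it. So the map $E\mapsto U_E$ is Borel.

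Suppose the corollary failed for some $\alpha$. By Theorem 2, a tree $S$ would then have no infinite branch just in case $U_{E_S}$ is well-founded of rank at most $\alpha$. This would make the set of trees with an infinite branch Borel, which it is not. □
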